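# A Local Rule with Optimal Regret for Bandit Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online shortest path problem in a directed acyclic graph with $m$ edges and $N$ source–sink paths. An adaptive adversary sets the edge losses, and the learner sees only the total loss of its own path. We give an algorithm whose regret after $T$ rounds is at most $20\sqrt{mT\log(2N/\delta)}$ with probability $1-\delta$. This rate is optimal in the worst case over graphs. To our knowledge it was previously attained only by enumerating the paths, while the best polynomial-time algorithm loses logarithmic factors and solves a convex program over the whole graph in each round. Our algorithm is local. Each node forwards traffic in proportion to weights on its own links, no importance weights are used, and a round takes $O(H\log m)$ operations when paths have at most $H$ edges. The guarantee extends to dynamic programs whose solutions are trees, such as parsing.

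## 1. Introduction.

An adversarial bandit learner repeatedly picks one of $N$ arms and sees only the loss of that arm. The standard algorithms divide this loss by the probability of the pick and pass the result to a full-information method. In the online shortest path problem the arms are the paths of a graph, and the loss of a path is the sum of its edge losses. There may be exponentially many paths, so both regret and running time must be controlled by the size of the graph.

The problem was posed as a model of routing. A source sends one packet per round and learns its end-to-end delay, but not which links caused it. The decisions are made by many routers, each of which knows only its own links and hears only about the traffic it carries.

Regret of order $\sqrt T$ has long been known to be attainable. However, all the algorithms we know that attain it on general graphs, with a coefficient polynomial in the graph size, do a global computation in every round. They invert a covariance matrix, optimize over the flow polytope, or at least recompute the probability of reaching each node. Importance weights depend on these probabilities, and a change at one node alters them everywhere downstream.

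We show that this computation is unnecessary. Our algorithm resembles an ant colony: successful paths are reinforced, all weights evaporate, and each link occasionally launches a scout. With unit-sized reinforcements, a potential built from the digamma function responds linearly to each reinforced path. The resulting regret bound improves on those known for centralized polynomial-time algorithms.

## 2. Problem Formulation.

We use a setting that contains both shortest paths and branching dynamic programs [19, 21].

**Decision graphs.** A *decision graph* has a finite set $V$ of nodes, a root $s\in V$, and a set $E$ of $m$ edges. Edge $e$ *leaves* its tail $v(e)\in V$ and *enters* each node in a possibly empty set $C(e)\subset V$ of heads. Every node has an outgoing edge, and the nodes can be ordered so that tails precede heads.

A *route* is produced as follows. The root is active, each active node selects one outgoing edge, and the heads of selected edges become active. We require that no node is activated twice, whatever the selections, and that every edge lies on some route.

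A directed acyclic graph (DAG) is the case $|C(e)|\le1$. Delete the sink and give the edges into it an empty set of heads. The routes are then the source–sink paths.

We identify a route $P$ with its set of edges and write $v\in P$ if $v$ is active. We will repeatedly use the following fact:

> **(R)** If $v\in P$, then $P$ contains exactly one edge leaving $v$ and, unless $v=s$, exactly one edge entering $v$. If $v\notin P$, then $P$ contains no edge leaving or entering $v$.

Let $N\ge2$ be the number of routes and $H$ the largest number of edges in a route. For $f\in\mathbb R^E$, write $f(P)=\sum_{e\in P}f_e$. Logarithms are natural.

**Protocol.** In round $t=1,\dots,T$, the adversary chooses $\ell_t\in\mathbb R^E$ with $\ell_t(P)\in[0,1]$ for every route $P$. Individual edge losses are unrestricted, and $\ell_t$ may depend on the entire past, including the learner's state. The learner then draws a route $Q_t$ and observes only $\ell_t(Q_t)$. Its regret is
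$$\mathrm{Reg}(T)=\sum_{t=1}^T\ell_t(Q_t)-\min_P\sum_{t=1}^T\ell_t(P).$$

**Locality.** We call an algorithm on a DAG *local* if, after initialization, two conditions hold. Each node stores only the round number, a few global constants, and $O(1)$ numbers per incident edge. All computation and communication in a round take place along a constant number of paths. Rounds are synchronous.

**Outline.** Section 3 discusses earlier work. Section 4 describes the algorithm, and Section 5 states the regret bounds and outlines their proof. Section 6 covers implementation and examples. Complete proofs are in the appendices.

## 3. Related Work and Overview of Contribution.

Awerbuch and Kleinberg [3] studied routing with end-to-end feedback and obtained regret of order $T^{2/3}$ with a separate learner at each node; see also György et al. [14]. Rates of order $\sqrt T$ came from treating the problem as a linear bandit [10, 1, 7, 6]. In particular, expected regret $O(\sqrt{dT\log N})$ is attainable against an oblivious adversary [6], where $d\le m$ is the dimension of the span of the routes. Dani et al. [10] proved a lower bound of $\Omega(n\sqrt T)$ for the $n$-dimensional hypercube and large $T$. The hypercube is a chain of $n$ pairs of parallel edges, so the rate $\sqrt{mT\log N}$ cannot be improved in general.

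High-probability bounds against adaptive adversaries took longer [5, 17]. Zimmert and Lattimore [22] reached $O(\sqrt{dT\log(N/\delta)})$ with exponential weights over all $N$ actions, and $\tilde O(d^2\sqrt T)$ in polynomial time. For DAGs, the closest work is that of Maiti et al. [18]. They obtain $\tilde O(\sqrt{mT\log N})$ in polynomial time, with additional logarithmic factors in $m$, by following the regularized leader over the flow polytope of a transformed graph. Lancewicki and Mansour [16] give closed-form updates for Markov decision processes with aggregate feedback, but their estimates still require occupancy probabilities. Bacchiocchi et al. [4] give an efficient minimax-optimal algorithm for a different action set, the subsets of a fixed size.

On the distributed side, Hou [15] studies trees of $L$ stages with arbitrary leaf costs, a model into which a network can be unfolded, and obtains regret of order $T^{L/(L+1)}$. His communication model differs from ours, since we also allow control messages launched by edges.

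Proportional reinforcement is a classical learning rule [9, 12] and underlies ant-based routing heuristics [11]. Gadat et al. [13] prove $\sqrt T$ regret for a rule of this kind with two stochastic arms. Zimmert and Marinov [23] show that importance weighting can be avoided in adversarial multi-armed bandits.

Several ingredients of our proof are known. The edge-minus-node identity of Lemma 1 underlies the estimators of [18, 16]. Using a bias to cancel the comparator's variance goes back to Auer et al. [2] and is central to [5, 17, 22]. Our potential is an expected log-probability under the Dirichlet laws associated with Pólya urns [20].

**Our Contributions.** We give a local algorithm that attains the rate of exponential weights over all routes. The table compares guarantees against adaptive adversaries.

| Algorithm | Regret | Work per round |
|---|---|---|
| Awerbuch and Kleinberg [3] | $\mathrm{poly}(m)\,\tilde O(T^{2/3})$ | polynomial |
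| Exponential weights [22] | $O(\sqrt{dT\log(N/\delta)})$ | at least $N$ |
| Entropic barrier [22] | $\tilde O(d^2\sqrt T)$ | polynomial |
| Maiti et al. [18] | $\tilde O(\sqrt{mT\log N})$ | a convex program on the graph |
| This paper | $O(\sqrt{dT\log(N/\delta)})$ | $O(H\log m)$, local |

To our knowledge, this is the first polynomial-time algorithm with this high-probability rate on general DAGs. It also appears to be the first with regret $\mathrm{poly}(m)\sqrt T$ whose work per round scales with the length of a path instead of the size of the graph. It applies unchanged to branching dynamic programs, and it can track a route that changes over time.

## 4. Algorithm.

### 4.1 Challenges and key ideas.

**Avoiding importance weights.** Suppose each node forwards traffic in proportion to edge weights $w_e$, and these weights form a flow. Then $w_e$ is proportional to the probability of using $e$. Adding one unit to $e$ changes its weight by the relative amount $1/w_e$, which is the importance weight up to a constant factor. Adding one unit along an entire route preserves the flow property, so nodes off that route need no update. For this reason all nodes on a route must follow one shared coin when deciding whether to reinforce.

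**Linearity at small weights.** The natural potential is the log-probability of the comparator route. Its increments are nonlinear precisely on the rarely used edges that matter for exploration. We make every reinforcement exactly one unit and replace the logarithm by the digamma function $\psi$, which satisfies $\psi(z+1)-\psi(z)=1/z$. The only remaining error comes from evaporation.

**Exploration.** Mixing in a fixed exploration flow can reduce the comparator's probability at every one of its nodes, at a total cost that grows with $H$. Instead, each edge periodically reinforces a route through itself, drawn using the current weights. This costs the comparator the same small amount in expectation however long the route is. When the edge belongs to the comparator, it also yields a gain that pays for evaporation and variance.

### 4.2 Proportional routing with a conserved flow.

For $w\in(0,\infty)^E$, let $w_v$ be the total weight of the edges leaving $v$. We call $w$ a *flow of value $W$* if
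$$w_s=W,\qquad w_v=\sum_{e:\,v\in C(e)}w_e\quad\text{for all }v\ne s .$$

A *forward draw* at $v$ picks an edge $e$ leaving $v$ with probability $w_e/w_v$. A *backward draw* at $v\ne s$ picks an edge $e$ entering $v$ with probability $w_e/w_v$. Let $\pi_w$ be the law of the route obtained by making a forward draw at each active node, so that $\pi_w(P)=\prod_{e\in P}w_e/w_{v(e)}$.

To *reinforce* a route $R$ is to perform the update
$$w\leftarrow\theta\,(w+\mathbf 1_R),\qquad \theta=\frac W{W+1}. \tag{1}$$
By (R), the result is again a flow of value $W$. We measure the effect of this update on another route $P$ by
$$\xi_w(P,R)=\sum_{e\in P}\left(\frac{\mathbb 1\{e\in R\}}{w_e}-\frac{\mathbb 1\{v(e)\in R\}}{w_{v(e)}}\right).$$

**Lemma 1 (Marginals and covariance).** *Let $w$ be a flow of value $W$ and let $Q\sim\pi_w$.*

1. *For every edge $e$ and node $v$, $\ \mathbb P(e\in Q)=w_e/W$ and $\mathbb P(v\in Q)=w_v/W$.*
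2. *For every route $P$ and every $f\in\mathbb R^E$,*
$$\mathbb E\,\xi_w(P,Q)=0,\qquad \mathbb E\big[f(Q)\,\xi_w(P,Q)\big]=\frac{f(P)-\mathbb Ef(Q)}W .$$

The proof is in Appendix A.

### 4.3 Reinforcement with scouts.

**Scouts.** A *scout* for edge $a$ builds a route through $a$. Set $e_0=a$ and $u_0=v(a)$. While $u_i\ne s$, make a backward draw at $u_i$, call the resulting edge $e_{i+1}$, and set $u_{i+1}=v(e_{i+1})$. By acyclicity this stops at some $u_r=s$. Now build the route in which each $u_i$ selects $e_i$ and every other active node makes a forward draw. In a DAG, the scout simply walks backward from $a$ to the source and forward from $a$ to the sink.

**Initial flow.** A flow $x$ of value $1$ is *balanced* if every route $P$ satisfies
$$\sum_{e\in P}\left(\log\frac{x_{v(e)}}{x_e}+\frac{\log N}{m\,x_e}\right)\le3\log N. \tag{2}$$
All terms are nonnegative and every edge lies on a route, so (2) implies $x_e\ge1/(3m)$ for all $e$.

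**Lemma 2 (Balanced flows).** *Every decision graph has a balanced flow, and one can be computed in polynomial time.*

This is also proved in Appendix A.

> **Algorithm 1. Proportional reinforcement with scouts.**
>
> **Input:** an integer $\tau\ge2m$, a balanced flow $x$, and a list $a_1,\dots,a_m$ of the edges.
>
> **Initialization:** $L=\tau+m$, $\ W=4L$, $\ w=Wx$.
>
> **For** $t=1,\dots,T$:
>
> (a) *(Scouting)* Let $i=1+((t-1)\bmod\tau)$. If $i\le m$, run a scout for $a_i$ and reinforce its route.
>
> (b) *(Routing)* Play $Q_t\sim\pi_w$ and observe $\ell_t(Q_t)$.
>
> (c) *(Reinforcement)* With probability $1-\ell_t(Q_t)$, reinforce $Q_t$. Otherwise, reinforce a fresh independent draw from $\pi_w$.

Scouts and fresh draws only update weights. They are not played and receive no feedback.

## 5. Regret Analysis.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\Lambda=\log(2N/\delta)$. Run Algorithm 1 with $\tau=\max\{2m,\lceil\frac17\sqrt{mT/\Lambda}\,\rceil\}$. For every decision graph and every adaptive adversary, with probability at least $1-\delta$,*
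$$\mathrm{Reg}(T)\le20\sqrt{mT\log(2N/\delta)} .$$

Section 6 shows that $m$ can be replaced by $2d$. With a different $\tau$, the algorithm also competes with a changing route.

**Theorem 2.** *Let $J\ge1$, $\delta\in(0,1)$ and $\Lambda'=H\log(2T)+\log(1/\delta)$. Run Algorithm 1 with $\tau=\max\{2m,\lceil\sqrt{mT/(J\Lambda')}\,\rceil\}$. With probability at least $1-\delta$, all sequences of routes $P_1,\dots,P_T$ with at most $J-1$ changes satisfy*
$$\sum_{t=1}^T\big(\ell_t(Q_t)-\ell_t(P_t)\big)\le C\sqrt{JmT\Lambda'},$$
*where $C$ is an absolute constant.*

### 5.1 Proof Sketch.

Call each application of (1) a *step*. It is a *scout step* if it occurs in (a), and a *play step* if it consists of (b) and (c). Let $w^k$ be the flow before step $k$, and let $R_k$ be the route reinforced in that step. The timetable has period $L$, so any $L$ consecutive steps contain exactly one scout for each edge. Since $W\ge12m$, we have $w^1_e\ge4$ for all $e$.

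Fix a comparator route $P$, and define
$$\xi_k=\xi_{w^k}(P,R_k),\qquad S_k=\sum_{e\in P}\frac1{w_e^k},\qquad U_k=\sum_{e\in P}\left(\frac{\mathbb 1\{e\in R_k\}}{(w_e^k)^2}+\frac{\mathbb 1\{v(e)\in R_k\}}{(w_{v(e)}^k)^2}\right).$$
Throughout, $\lambda=1/9$.

**The potential.** Let
$$\Psi_P(w)=\sum_{e\in P}\big(\psi(w_e)-\psi(w_{v(e)})\big).$$
This is the expected log-probability of $P$ when each node's forwarding probabilities are drawn from a Dirichlet law with parameters $w_e$. Adding a unit along $R_k$ changes it by exactly $\xi_k$.

**Lemma 3 (Potential).** *Every flow $w$ satisfies*
$$0\le-\Psi_P(w)\le\sum_{e\in P}\left(\log\frac{w_{v(e)}}{w_e}+\frac1{w_e}\right).$$
*Moreover, every step $k$ satisfies $\ \xi_k\le\Psi_P(w^{k+1})-\Psi_P(w^k)+S_{k+1}/W$.*

**Concentration.** Let $\mathcal F_k$ contain everything that precedes step $k$. If $k$ is the play step of round $t$, this includes $\ell_t$, and we write $\bar\ell_t=\mathbb E_{Q\sim\pi_{w^k}}\ell_t(Q)$. The conditional mean of $\xi_k$ turns out to be
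$$\mu_k=\begin{cases}\big(\bar\ell_t-\ell_t(P)\big)/W&\text{at the play step of round }t,\\[2pt] \mathbb 1\{a\in P\}/w_a^k-1/W&\text{at a scout step for edge }a.\end{cases}\tag{3}$$

A single $\xi_k$ can be of order $H$, so applying a martingale inequality to whole steps would lose a factor depending on $H$. We therefore expose each route one draw at a time.

**Lemma 4 (One-step exponential bound).** *If $w^k_e\ge3$ for all $e$, then*
$$\mathbb E\left[\exp\left(\lambda\Big(\mu_k-\xi_k-\lambda U_k-\frac{4\lambda S_k}W\Big)\right)\,\middle|\,\mathcal F_k\right]\le1 .$$

**Paying for the errors.** The error terms in Lemmas 3 and 4 add up to $\sum_{e\in P}c_k(e)$, where
$$c_k(e)=\frac1{Ww_e^{k+1}}+\frac{4\lambda}{Ww_e^k}+\lambda\left(\frac{\mathbb 1\{e\in R_k\}}{(w_e^k)^2}+\frac{\mathbb 1\{v(e)\in R_k\}}{(w_{v(e)}^k)^2}\right).$$
The squared terms cannot accumulate, because each nonzero term increases its own denominator.

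**Lemma 5 (Budget).** *On every sample path, $w_e^k\ge3$ for all $e$ and $k$. For every edge $e$ and every window of at most $L$ consecutive steps starting at step $k_0$, the sum of $c_k(e)$ over the window is at most $1/w_e^{k_0}$.*

**Combining the bounds.** By (3), a scout for $e\in P$ at step $k_0$ contributes the gain $1/w_e^{k_0}$. By Lemma 5, this covers all errors charged to $e$ until its next scout. What remains is one unit of regret per scout, together with the initial potential and a confidence term, each multiplied by $W$. The regret is therefore of order $mT/\tau+\tau\log(N/\delta)$. Appendix E gives the details.

## 6. Implementation and Examples.

**Running time.** We count arithmetic operations on real numbers. Draws depend only on ratios of weights, so we may store $\theta^{-(k-1)}w^k$ in place of $w^k$. Step $k$ then adds $\theta^{-(k-1)}$ to the edges of $R_k$ and changes nothing else. Each node keeps its incoming and outgoing weights in two binary sum trees, so a draw or an update takes $O(\log m)$ operations. A round handles at most three routes, each with at most $H$ nodes. It therefore takes $O(H\log m)$ operations.

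**Communication.** In a network, both endpoints of a link store its weight, and every node computes the step number from the round number. The packet travels forward. The source learns the loss, tosses the coin in (c), and announces the outcome along the packet's path with one bit. A fresh draw is a control message sent from the source. A scout is a pair of control messages sent from the two ends of its link. Each node makes its draw before updating its weights. No probabilities or estimates are transmitted, and only the source needs to see the loss.

**Simpler initialization.** Computing a balanced flow is the only global computation, and it is done once. One can instead let $x$ be the average of $m$ arbitrary routes, one through each edge. Then $x_e\ge1/m$, and the quantity $D_P(w^1)$ of Appendix E is at most $H(\log m+\frac12)$. Since $N\le m^H$, the proof of Theorem 1 with $\tau$ retuned gives regret $O\big(\sqrt{mT(H\log m+\log(1/\delta))}\big)$.

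**From edges to dimension.** The $|V|-1$ conservation equations are independent. By Lemma 1, every flow is a multiple of an average of route indicators. The routes therefore span a space of dimension $d=m-|V|+1$.

Suppose a node $v\ne s$ has a single outgoing edge $e$. Delete both, replace $v$ by $C(e)$ in every set of heads, and add the loss of $e$ to each edge that entered $v$. This preserves the routes, their losses, and $d$. When no such node remains, $m\ge2|V|-1$, and hence $m<2d$. Theorem 1 on the reduced graph gives
$$\mathrm{Reg}(T)\le20\sqrt{2dT\log(2N/\delta)}.$$
In a network, a deleted node just relays forward messages and passes backward messages on in proportion to the weights. This reproduces the draws of the reduced graph, so the algorithm remains local.

**A branching example.** Consider the binary bracketings of $n$ symbols, as in parsing or matrix-chain multiplication. The nodes are the intervals of length at least two. Each split of an interval is an edge, whose heads are the resulting parts of length at least two. Here $m=\binom{n+1}3$, $N\le4^n$ and $H=n-1$.

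For arbitrary losses on the splits and fixed $\delta$, Theorem 1 gives regret $O(n^2\sqrt T)$ with $O(n\log n)$ operations per round. Since $d=\Theta(n^3)$, the general polynomial-time bound of [22] is $\tilde O(n^6\sqrt T)$ for this problem.

## 7. Conclusion.

The worst-case optimal regret for bandit shortest paths can be attained, with high probability against adaptive adversaries, by a rule that touches at most three paths per round. We do not claim that the bound is optimal for each individual graph. Our analysis also assumes synchronous rounds and deterministic links. Removing either assumption while keeping the algorithm local is a natural next problem.

## Appendix A. Properties of Flows.

**Proof of Lemma 1.** Let every node $v$, active or not, make an independent forward draw $\sigma_v$, and let $Q$ be the resulting route. Expose the draws in an order in which tails precede heads. The event $\{v\in Q\}$ is determined by the draws before $v$.

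*Part 1.* We use induction along this order, starting from $\mathbb P(s\in Q)=1=w_s/W$. If $\mathbb P(v\in Q)=w_v/W$ and $e$ leaves $v$, then $\mathbb P(e\in Q)=(w_v/W)(w_e/w_v)=w_e/W$. For $v\ne s$, the event $\{v\in Q\}$ is the disjoint union of the events $\{e\in Q\}$ over the edges entering $v$. By conservation, its probability is $w_v/W$.

*Part 2.* In reverse order, define
$$h(v)=\sum_{e:\,v(e)=v}\frac{w_e}{w_v}\Big(f_e+\sum_{u\in C(e)}h(u)\Big),\qquad A_e=f_e+\sum_{u\in C(e)}h(u)-h(v(e)).$$
Then $\mathbb EA_{\sigma_v}=0$. By (R), the sum $\sum_{e\in P'}A_e$ telescopes to $f(P')-h(s)$ for every route $P'$. Thus
$$f(Q)-h(s)=\sum_{v\in V}\mathbb 1\{v\in Q\}\,A_{\sigma_v},$$
$$\xi_w(P,Q)=\sum_{e\in P}\mathbb 1\{v(e)\in Q\}\left(\frac{\mathbb 1\{\sigma_{v(e)}=e\}}{w_e}-\frac1{w_{v(e)}}\right).$$

Both are sums of martingale differences indexed by nodes. Hence $\mathbb Ef(Q)=h(s)$ and $\mathbb E\xi_w(P,Q)=0$, and products of terms at different nodes have mean zero. At the node $v=v(e)$ with $e\in P$, the product has mean $(w_v/W)(A_e/w_v)=A_e/W$. Summing over $e\in P$ gives $(f(P)-h(s))/W$. $\square$

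**Proof of Lemma 2.** Let $\gamma=(\log N)/m$. On flows of value $1$, consider
$$F(x)=\sum_e x_e\log\frac{x_{v(e)}}{x_e}+\gamma\sum_e\log x_e .$$
Such flows exist, since we may average one route through each edge. By Lemma 1, $x_e\le1$, and the first sum is the entropy of $\pi_x$, which lies in $[0,\log N]$. The second sum tends to $-\infty$ when any coordinate tends to $0$. So $F$ has a maximizer $x^*$ with positive coordinates.

For any route $P$, the vector $x^*+\varepsilon(\mathbf 1_P-x^*)$ is a flow of value $1$ for all small $|\varepsilon|$. The derivative of $F$ in this direction must vanish. Since $\partial F/\partial x_e=\log(x_{v(e)}/x_e)+\gamma/x_e$, we obtain
$$\sum_{e\in P}\left(\log\frac{x^*_{v(e)}}{x^*_e}+\frac\gamma{x^*_e}\right)=\sum_ex_e^*\log\frac{x^*_{v(e)}}{x^*_e}+\gamma m\le2\log N .$$
Thus $x^*$ is balanced, and $x_e^*\ge1/(2m)$ for all $e$.

It remains to show that an approximate maximizer suffices. The first sum in $F$ is concave by the log-sum inequality. The second is $\gamma$-strongly concave on $(0,1]^E$. Standard convex optimization finds, in polynomial time, a flow $x$ of value $1$ with $F(x)\ge F(x^*)-\gamma/(3200m^4)$. Strong concavity gives $\|x-x^*\|_2\le1/(40m^2)$, so each coordinate has relative error at most $1/(20m)$. The left side of (2) is then at most $2.06\log N+0.15\le3\log N$. $\square$

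## Appendix B. The Potential.

**Proof of Lemma 3.** We have $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$, which lies between $1/z$ and $1/z+1/z^2$. Integrating, for $0<y\le z$,
$$\log\frac zy\le\psi(z)-\psi(y)\le\log\frac zy+\frac1y-\frac1z . \tag{4}$$
Taking $y=w_e$ and $z=w_{v(e)}$ proves the first claim.

For the second, let $w^+=w^k+\mathbf 1_{R_k}=w^{k+1}/\theta$. By (R), $w_v^+=w_v^k+\mathbb 1\{v\in R_k\}$. The identity $\psi(z+1)-\psi(z)=1/z$ therefore gives
$$\Psi_P(w^+)-\Psi_P(w^k)=\xi_k .$$
By (4), for every edge $e$ and node $v$,
$$\psi(w_e^+)-\psi(w_e^{k+1})\le\log\frac1\theta+\frac{1-\theta}{w_e^{k+1}},\qquad \psi(w_v^+)-\psi(w_v^{k+1})\ge\log\frac1\theta .$$
The logarithms cancel, so $\Psi_P(w^+)-\Psi_P(w^{k+1})\le(1-\theta)S_{k+1}\le S_{k+1}/W$. $\square$

## Appendix C. Concentration.

**Proof of Lemma 4.** Condition on $\mathcal F_k$ and drop the index $k$. Write $\xi(R)$ and $U(R)$ for the values of $\xi_k$ and $U_k$ when the reinforced route is $R$.

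*Single draws.* Consider a forward or backward draw at a node $v$. If it picks the edge $e$, set
$$X=\frac{\mathbb 1\{e\in P\}}{w_e}-\frac{\mathbb 1\{v\in P\}}{w_v}.$$
If $v\notin P$, then $X=0$ by (R). If $v\in P$, then exactly one candidate edge $e'$ lies in $P$, and it is picked with probability $w_{e'}/w_v$. In both cases $X$ has mean zero given the earlier draws. Also,
$$X\le\frac13,\qquad X^2\le\frac{\mathbb 1\{e\in P\}}{w_e^2}+\frac{\mathbb 1\{v\in P\}}{w_v^2}.$$

Suppose $R$ is generated either from $\pi_w$ or by a scout. Let $X_1,X_2,\dots$ correspond to its successive draws, of which there are at most $|V|$. Distinct draws occur at distinct nodes of $R$ and pick distinct edges of $R$. Hence $\sum_iX_i^2\le U(R)$.

We use the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (see [8]), with $y=-\lambda X_i$. It gives
$$\mathbb E\exp\Big(-\lambda\sum_iX_i-\lambda^2U(R)\Big)\le\mathbb E\prod_i(1-\lambda X_i)=1. \tag{5}$$

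*Scout steps.* In a scout for $a$, every node of $R$ other than the root makes exactly one draw. Every edge of $R$ other than $a$ is picked by exactly one draw. Since $s\in P$ and $w_s=W$,
$$\xi(R)=\frac{\mathbb 1\{a\in P\}}{w_a}-\frac1W+\sum_iX_i=\mu+\sum_iX_i .$$
The claim follows from (5), because $S\ge0$.

*Play steps.* Let $\mathbb E_\pi$ denote expectation over $R\sim\pi_w$. Under this law every node of $R$ makes one draw and every edge of $R$ is picked once, so $\xi(R)=\sum_iX_i$. Set
$$Y=e^{-\lambda\xi-\lambda^2U},\qquad G=Y-1+\lambda\xi+\lambda^2U .$$
Then $G\ge0$, because $e^y\ge1+y$. By (5), $\mathbb E_\pi Y\le1$. By Lemma 1, $\mathbb E_\pi\xi=0$ and
$$\mathbb E_\pi U=\frac1W\sum_{e\in P}\left(\frac1{w_e}+\frac1{w_{v(e)}}\right)\le\frac{2S}W .$$
It follows that $\mathbb E_\pi G\le2\lambda^2S/W$.

The algorithm reinforces the route $R$ with probability $\pi_w(R)\rho(R)$, where
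$$\rho(R)=1-\ell_t(R)+\bar\ell_t\in[0,2].$$
Lemma 1 with $f=\ell_t$ gives $\mathbb E_\pi[\rho\xi]=(\bar\ell_t-\ell_t(P))/W=\mu$. Therefore
$$\begin{aligned}\mathbb E_\pi[\rho Y]&=1-\lambda\mu-\lambda^2\,\mathbb E_\pi[\rho U]+\mathbb E_\pi[\rho G]\\&\le1-\lambda\mu+\frac{4\lambda^2S}W\le\exp\left(-\lambda\mu+\frac{4\lambda^2S}W\right).\end{aligned}$$
Dividing by the right side proves the claim. $\square$

## Appendix D. The Budget.

**Proof of Lemma 5.** Since $W=4L$, we have $\theta^{-L}\le e^{1/4}<1.3$. Let $y$ be an edge or a node, and let $k_0\le k\le k_0+L$. If $j$ of the routes $R_{k_0},\dots,R_{k-1}$ contain $y$, then (1) gives
$$w_y^k\ge\frac{w_y^{k_0}+j}{1.3}. \tag{6}$$

*The lower bound on weights.* For $k\le L+1$, apply (6) with $k_0=1$ to get $w_e^k\ge4/1.3>3$. For larger $k$, take $k_0=k-L$. The intervening steps contain a scout for $e$, so $j\ge1$. By induction, $w_e^k\ge(3+1)/1.3>3$.

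*The window bound.* Let $z=w_e^{k_0}\ge3$. By (6), the first two terms of $c_k(e)$ sum over the window to at most
$$L\cdot\frac{1.3\,(1+4\lambda)}{Wz}\le\frac{0.47}z .$$

Next consider the steps of the window with $e\in R_k$, numbered $j=0,1,\dots$. At the $j$th of them, $w_e^k\ge(z+j)/1.3$. The same bound holds for $w^k_{v(e)}$ along the steps with $v(e)\in R_k$, because $w_{v(e)}^{k_0}\ge z$. The remaining terms of $c_k(e)$ therefore sum to at most
$$2\lambda\,(1.3)^2\sum_{j\ge0}\frac1{(z+j)^2}\le\frac{3.38}9\left(\frac1z+\frac1{z^2}\right)\le\frac{0.51}z .$$
The total is at most $0.98/z$. $\square$

## Appendix E. Proofs of Theorems 1 and 2.

Define
$$D_P(w)=\sum_{e\in P}\left(\log\frac{w_{v(e)}}{w_e}+\frac2{w_e}\right).$$
Let $n(t_1,t_2)$ be the number of scouts in rounds $t_1,\dots,t_2$. Note that $n(1,T)\le mT/\tau+m$.

**Proposition 1.** *Run Algorithm 1 with any $\tau\ge2m$, from any flow of value $W$ with $w_e^1\ge4$ for all $e$. Fix a route $P$, a round $t_1$ and $\delta'\in(0,1)$. Let $k_1$ be the first step of round $t_1$. With probability at least $1-\delta'$, for all $t_2\in[t_1,T]$,*
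$$\sum_{t=t_1}^{t_2}\big(\bar\ell_t-\ell_t(P)\big)\le n(t_1,t_2)+W\left(D_P(w^{k_1})+9\log\frac1{\delta'}\right).$$

*Proof.* Sums over $k$ range over the steps of rounds $t_1,\dots,t_2$. By Lemmas 4 and 5, the running product of the exponentials in Lemma 4 is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta'$, for all $t_2$,
$$\sum_k\mu_k\le\sum_k\left(\xi_k+\lambda U_k+\frac{4\lambda S_k}W\right)+9\log\frac1{\delta'} .$$
Bound each $\xi_k$ by Lemma 3, telescope, and use $\Psi_P\le0$ at the final flow. This gives
$$\sum_k\mu_k\le-\Psi_P(w^{k_1})+\sum_{e\in P}\sum_kc_k(e)+9\log\frac1{\delta'} . \tag{7}$$

For $e\in P$, let $K_e$ be the set of scout steps for $e$ in this range. Cut the range immediately before each step of $K_e$. Each resulting window has at most $L$ steps and starts either at $k_1$ or at a step of $K_e$. By Lemma 5,
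$$\sum_kc_k(e)\le\frac1{w_e^{k_1}}+\sum_{k\in K_e}\frac1{w_e^k}. \tag{8}$$
On the other hand, by (3),
$$\sum_k\mu_k=\frac1W\sum_{t=t_1}^{t_2}\big(\bar\ell_t-\ell_t(P)\big)-\frac{n(t_1,t_2)}W+\sum_{e\in P}\sum_{k\in K_e}\frac1{w_e^k}. \tag{9}$$

Substitute (8) and (9) into (7). The sums over $K_e$ cancel. Lemma 3 gives $-\Psi_P(w^{k_1})+\sum_{e\in P}1/w_e^{k_1}\le D_P(w^{k_1})$. Multiplying by $W$ completes the proof. $\square$

We also use the Azuma–Hoeffding inequality: with probability at least $1-\delta/2$,
$$\sum_{t=1}^T\big(\ell_t(Q_t)-\bar\ell_t\big)\le\sqrt{\tfrac12T\log(2/\delta)} . \tag{10}$$

**Proof of Theorem 1.** Since $W\ge12m$ and $N\ge2$, we have $2/W\le(\log N)/m$. So (2) gives $D_P(w^1)\le3\log N$ for every route $P$.

Apply Proposition 1 with $t_1=1$ and $\delta'=\delta/(2N)$ to each route, and add (10). With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\frac{mT}\tau+m+48(\tau+m)\Lambda+\sqrt{T\Lambda/2}. \tag{11}$$

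Let $B=\sqrt{mT\Lambda}$. If $T\le400m\Lambda$, then $\mathrm{Reg}(T)\le T\le20B$. Otherwise $m\Lambda<B/20$ and $\tau=\lceil\frac17\sqrt{mT/\Lambda}\,\rceil$. Since $m\ge2$ and $\Lambda\ge1$, the right side of (11) is at most
$$7B+\frac{48}7B+73m\Lambda+\frac B2\le20B. \qquad\square$$

**Proof of Theorem 2.** At every step, all edge and node weights lie in $[3,W]$, by Lemmas 5 and 1. Hence
$$D_P(w^k)\le H\left(\log\frac W3+\frac23\right)\le H\log W .$$
Also $\pi_{w^k}(P)\ge W^{-H}$ for every route, so $\log N\le H\log W$.

Apply Proposition 1 with $\delta'=\delta/(2NT)$ to every pair $(P,t_1)$. Sum the resulting bounds over the at most $J$ intervals on which $P_t$ is constant, and add (10). With probability at least $1-\delta$, for all such sequences,
$$\sum_{t=1}^T\big(\ell_t(Q_t)-\ell_t(P_t)\big)\le\frac{mT}\tau+m+JW\left(10H\log W+9\log\frac{2T}\delta\right)+\sqrt{\tfrac12T\log(2/\delta)} .$$

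If $T\le Jm\Lambda'$, the theorem follows from the trivial bound $T$. Otherwise let $b=\sqrt{mT/(J\Lambda')}$, so that $m<b<2T$. Then $b\le\tau\le2b$ and $W\le12b\le24T$. Each of the four terms above is $O(\sqrt{JmT\Lambda'})$. $\square$

## References

[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

[4] F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[5] P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

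[6] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

[7] N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. *Journal of Computer and System Sciences*, 2012.

[8] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[9] J. Cross. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 1973.

[10] V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

[11] G. Di Caro, M. Dorigo. AntNet: Distributed stigmergetic control for communications networks. *Journal of Artificial Intelligence Research*, 1998.

[12] I. Erev, A. Roth. Predicting how people play games: Reinforcement learning in experimental games with unique, mixed strategy equilibria. *American Economic Review*, 1998.

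[13] S. Gadat, F. Panloup, S. Saadane. Regret bounds for Narendra–Shapiro bandit algorithms. *Stochastics*, 2018.

[14] A. György, T. Linder, G. Lugosi, G. Ottucsák. The on-line shortest path problem under partial monitoring. *Journal of Machine Learning Research*, 2007.

[15] I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024. arXiv:2404.04509.

[16] T. Lancewicki, Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. *ICML*, 2025.

[17] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

[18] A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. *COLT*, 2025.

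[19] R. K. Martin, R. Rardin, B. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 1990.

[20] R. Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 2007.

[21] H. Rahmanian, M. Warmuth. Online dynamic programming. *NIPS*, 2017.

[22] J. Zimmert, T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

[23] J. Zimmert, T. Marinov. PRODuctive bandits: Importance weighting no more. *NeurIPS*, 2024.
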